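# Sharp limits on the subthreshold variability of conductance-based neurons with uncorrelated input spike counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The voltage of a conductance-based neuron driven by $K$ independent Poisson inputs stops fluctuating whenever the synaptic weights $w$ vanish as $K\to\infty$. This result of Becker *et al.* is a central argument against mean-field theories of the asynchronous state. Asynchrony, however, is assessed by counting spikes in bins of finite width. We determine how far the result extends to stationary inputs whose counts have exactly the covariances of independent Poisson trains in all bins of width at least $T$. As in the original analysis, we consider instantaneous synapses and omit spike generation.

For fixed $T$, variability must vanish if $w\ll1/\sqrt K$. If $1/\sqrt K\ll w\ll1$, we construct inputs that make the voltage converge to any prescribed stationary, mean-square continuous process lying between the reversal potentials. At the balanced scaling $w\propto1/\sqrt K$, such a process can be obtained whenever it satisfies one explicit moment inequality. We prove that this inequality is also necessary, with the same constant. Necessity holds for all such processes when excitation and inhibition have equal weights and total rates. It holds over an explicit, physiological range of voltages when inhibitory weights are one to four times the excitatory ones. The fluctuations are carried by the size and order of brief excitatory and inhibitory volleys. They disappear if the synaptic activation time is held fixed.

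## I. Introduction

Cortical neurons fire irregularly and with weak pairwise correlations. Balanced network theory explains both features by scaling synaptic weights as $1/\sqrt K$, where $K$ is the number of inputs [1]. In densely connected networks, this leads to an asynchronous state with mean spike-count correlations of order $1/K$ [2]. Intracellular recordings add a further constraint, because the membrane voltage fluctuates by several millivolts.

Conductance-based synapses make this constraint hard to meet, since adding inputs also shortens the membrane time constant. Sanzeni, Histed, and Brunel showed in the diffusion approximation that this suppresses fluctuations at the balanced scaling, and they proposed weights of order $1/\ln K$ [3]. Becker, Li, Priebe, Seidemann, and Taillefumier then computed the voltage variance exactly for compound Poisson inputs [4]. They found that without spiking correlations, it tends to zero for *every* scaling with vanishing weights. Their analysis has since been extended to heterogeneous inputs and higher moments [5]. Recent simulations of recurrent networks likewise find decaying variance in the asynchronous state, and recover realistic variance with correlations of order one [6].

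In the input model of [4,5], the correlation coefficient does not depend on the bin width, and zero correlation implies independence. In recordings and simulations, correlations are measured in bins of tens to hundreds of milliseconds [6,7]. By contrast, the effective membrane time constant tends to zero at strong coupling. We therefore ask what the absence of count correlations at a finite resolution $T$ implies about the voltage.

We show that it forces the variance to vanish only when $w\ll1/\sqrt K$. For larger vanishing weights, we construct inputs with exactly uncorrelated counts that produce voltage fluctuations of order one, on timescales of order one. We also prove a lower bound on the value of $Kw^2T$ needed to produce a given voltage process. Under the conditions listed in Result 3, this bound matches the construction exactly.

Our analysis has four caveats. First, it concerns one neuron, without threshold or reset. Second, the construction needs synapses that are fast compared with the effective membrane time constant. Third, the exact characterization concerns mean-square continuous limits and, outside the symmetric case, a restricted voltage range. Fourth, the inputs are prescribed, and we do not show that a network generates them.

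## II. Stochastic modeling and analysis

### A. Conductance-based neurons

We use the all-or-none-conductance-based model of [4], without injected current. We rescale the voltage as $v=(V-V_{\rm i})/(V_{\rm e}-V_{\rm i})$. The inhibitory, leak, and excitatory reversal potentials become $0$, $v_{\rm L}\in(0,1)$, and $1$, and

$$
dv=(v_{\rm L}-v)\,dt/\tau+(1-v)\,dZ_{\rm e}-v\,dZ_{\rm i}. \tag{1}
$$

Input $k$ is a point process $N_k$ with rate $r_k$ and dimensionless weight $w_k\ge0$. For an activation time $\tau_{\rm s}>0$ and $a\in\{{\rm e},{\rm i}\}$, the measure $Z_a$ has density $\sum_{k\in a}w_kN_k((t-\tau_{\rm s},t])/\tau_{\rm s}$.

Unless stated otherwise, synapses are instantaneous, so that $Z_a=\sum_{k\in a}w_kN_k$. An atom $(W_{\rm e},W_{\rm i})$ then acts by the Marcus rule [4,8]

$$
v\mapsto v+\Big(\frac{W_{\rm e}}{W_{\rm e}+W_{\rm i}}-v\Big)\big(1-e^{-W_{\rm e}-W_{\rm i}}\big).
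$$

The voltage $v$ is the unique bounded, right-continuous solution of Eq. (1) on the whole line. It is stationary when the inputs are.

### B. Asynchrony at finite resolution

Consider jointly stationary inputs with finite second moments. We call them *asynchronous at resolution* $T$ if, for any consecutive bins $I_1,I_2,\ldots$ of lengths at least $T$,

$$
\mathbb C\big[N_k(I_p),N_l(I_q)\big]=r_k|I_p|\,\mathbb 1_{\{k=l,\ p=q\}}. \tag{2}
$$

At every bin width above $T$, all Fano factors then equal one and all cross-correlograms vanish identically. Independent Poisson inputs satisfy Eq. (2) with $T=0$.

### C. Scaling limits and paired volleys

For Results 2 and 3, population $a$ has $K_a$ inputs with common rate $r_a>0$ and common weight $w_a>0$. We use the following notations.

| Symbol | Meaning |
|---|---|
| $\Lambda_a=K_ar_a$, $\ \Lambda=\Lambda_{\rm e}+\Lambda_{\rm i}$ | total input rates |
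| $\gamma=w_{\rm e}\Lambda_{\rm e}+w_{\rm i}\Lambda_{\rm i}$ | mean synaptic conductance per unit capacitance |
| $w=\gamma/\Lambda$ | mean weight of a spike |
| $m_a=w_a\Lambda_a/\gamma$, $\ m=m_{\rm e}$ | conductance fractions |

A *strong-coupling limit* is a limit $K=K_{\rm e}+K_{\rm i}\to\infty$, with $\tau$, $r_a$, $K_{\rm i}/K_{\rm e}$, and $w_{\rm i}/w_{\rm e}$ fixed, in which

$$
w\to0,\qquad\gamma\to\infty,\qquad 3\Lambda Tw^2\to B\in[0,\infty]. \tag{3}
$$

The resolution $T>0$ may depend on $K$. For independent Poisson inputs, $v$ converges to the constant $m$.

Let $U$ be a stationary, mean-square continuous process with values in $[0,1]$. We call $U$ *attainable* if there are inputs satisfying Eq. (2) for each $K$ such that the finite-dimensional distributions of $v$ converge to those of $U$.

The key observation is that conductance pulses do not commute. An inhibitory volley of weight $(1-m)x$, followed at once by an excitatory volley of weight $mx$, maps $v$ to $1-e^{-mx}+ve^{-x}$. The fixed point of this map is

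$$
F(x)=\frac{1-e^{-mx}}{1-e^{-x}}=\frac{\int_0^me^{-xs}\,ds}{\int_0^1e^{-xs}\,ds}. \tag{4}
$$

The opposite order has fixed point $F(-x)$. The function $F$ increases strictly from $0$ to $1$, with $F(0)=m$. We denote its inverse by $x(u)$, with $x(0)=-\infty$ and $x(1)=\infty$. Repeating such a pair with period $|x(u)|/\gamma$ holds the voltage near $u$ between pairs, without changing either mean input rate.

### D. Variability bounds

Our first result holds at finite $K$, for arbitrary weights and rates. Define

$$
\sigma^2=\sum_kr_kw_k^2,\qquad \frac1{\tau_{\rm eff}}=\frac1\tau+\sum_kr_kw_k,\qquad \bar v=\tau_{\rm eff}\Big(\frac{v_{\rm L}}\tau+\sum_{k\in{\rm e}}r_kw_k\Big).
$$

**Result 1.** *For all inputs that are asynchronous at resolution $T\ge0$,*

$$
\mathbb E\big[(v-\bar v)^2\big]\le\sigma^2(T+\tau_{\rm eff}). \tag{5}
$$

*For synapses with activation time $\tau_{\rm s}>0$, one has*

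$$
\mathbb E\big[(v-\bar v)^2\big]\le\sigma^2(T+\tau_{\rm s})\,(\tau_{\rm eff}/\tau_{\rm s})^2. \tag{6}
$$

Our main results are a construction and its converse.

**Result 2.** *In a strong-coupling limit, a stationary, mean-square continuous process $U$ with values in $[0,1]$ is attainable whenever*

$$
\mathbb E\big[x(U(0))^2\big]\le B. \tag{7}
$$

*For $B=\infty$, this is no restriction. The inputs can be chosen so that $\mathbb E[(v(t)-U(t))^2]\to0$ and so that:*

- *they are exchangeable within each population;*
- *almost surely, no two spikes are simultaneous;*
- *any fixed number of them converge in law to independent Poisson processes.*

**Result 3.** *In a strong-coupling limit, every attainable process satisfies*

$$
\mathbb E\big[x(U(0))^2\,;\,U(0)\in\mathcal R\big]\le B, \tag{8}
$$

*where the range $\mathcal R$ can be taken as follows:*

1. *$\mathcal R=[0,1]$ if $w_{\rm i}=w_{\rm e}$ and $m=1/2$;*
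2. *$\mathcal R=(0.06,0.94)$ if $w_{\rm i}=w_{\rm e}$, for any $m$;*
3. *$\mathcal R=(0.06,0.5)$ if $1\le w_{\rm i}/w_{\rm e}\le4$, for any $m$;*
4. *in all cases, an open interval around $m$ that depends only on $m$ and $w_{\rm i}/w_{\rm e}$.*

*Hence a stationary, mean-square continuous process with values in $\mathcal R$ is attainable if and only if Eq. (7) holds.*

We prove Result 1 in Appendices A and B, Result 2 in Appendices C and D, and Result 3 in Appendices E to G.

The parameters of [4] are $V_{\rm i}=-10$ mV, $V_{\rm e}=60$ mV, and $w_{\rm i}=4w_{\rm e}$. For these values, case 3 covers all voltages between $-5.8$ mV and $25$ mV relative to rest.

## III. Consequences for scaling limits

### A. Weights below the balanced scale always quench variability

Since $\sigma^2\tau_{\rm eff}\le w_{\max}=\max_kw_k$, Eq. (5) gives, for bounded rates,

$$
\mathbb V[v]=O\big(w_{\max}+Kw_{\max}^2T\big).
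$$

For $T=0$, this extends the $O(w)$ law of [4] to all inputs with the second-order statistics of independent Poisson trains, whatever their higher-order dependencies. For fixed $T>0$, variability vanishes whenever $w_{\max}\ll1/\sqrt K$. This includes the classical scaling $1/K$.

### B. The balanced scaling supports an exactly computable amount of variability

For fixed $T$ and $w\propto1/\sqrt K$, we have $0<B<\infty$. In the symmetric case $w_{\rm e}=w_{\rm i}$ and $m=1/2$, Eq. (4) reads $F(x)=\frac12+\frac12\tanh(x/4)$. The attainable processes are then exactly those with

$$
\mathbb E\Big[\ln^2\frac{U(0)}{1-U(0)}\Big]\le\frac B4 .
$$

This criterion involves only the one-time distribution, so it places no constraint on the temporal structure of $U$. As $y\mapsto\tanh^2(\sqrt y/4)$ is increasing and concave, Jensen's inequality gives

$$
\max_{U\ \rm attainable}\mathbb V[U]=\frac14\tanh^2\frac{\sqrt B}4. \tag{9}
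$$

The maximum is reached by a symmetric two-state Markov process with values $F(\pm\sqrt B)$.

For small $B$, Eq. (9) behaves as $B/64$, while the right side of Eq. (5) tends to $B/3$. The term $\sigma^2T$ in Eq. (5) can thus be improved by at most a constant factor.

The mean voltage is not determined by the input rates either. For all parameters, every constant between $F(-\sqrt B)$ and $F(\sqrt B)$ is attainable.

Our inputs also pass the usual test of asynchrony below the resolution $T$. In bins of any fixed width $t$, their correlation coefficients are $O((1+T/t)/K)$, as shown in Appendix C.

### C. Above the balanced scale, uncorrelated counts do not constrain the voltage

If $1/\sqrt K\ll w\ll1$ and $T$ is fixed, then $B=\infty$. Every stationary, mean-square continuous process in $[0,1]$ is then attainable. This remains true when $T\to0$, provided that $Kw^2T\to\infty$. For the logarithmic scaling of [3], the counts can be exactly uncorrelated in all bins wider than $(\ln K)^3/\Lambda$.

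## IV. Discussion

### A. Input modeling

Our construction does not contradict the formulas of [4,5], since it lies outside the compound Poisson class. Its volleys are a form of fine-scale synchrony. At the balanced scaling, each involves about $\sqrt K$ inputs. Because they recur regularly, their contribution to the count variance does not grow with the bin width, and it can be cancelled exactly.

Several ingredients have precedents. Fast population rhythms coexist with irregular single-cell firing in the networks of Brunel and Hakim [9]. Kuhn, Aertsen, and Rotter showed that inputs with equal rates and pairwise correlations can produce different output rates [10]. Tiesinga *et al.* showed that inhibitory synchrony modulates the response at fixed mean conductance [11]. Lagarias and Rodgers constructed lattice-supported point processes that look Poisson to a band-limited observer [12]. To our knowledge, neither the threshold $w\asymp1/\sqrt{KT}$ nor the criterion (7) has appeared before.

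### B. Analytical approach

That fast oscillations along noncommuting vector fields produce a net drift is classical in control theory [13]. Here the drift is the conductance–voltage covariance dropped by the effective-time-constant approximation [6,14]. Becker *et al.* also remarked that a lag between excitation and inhibition can change their effect on the variance [4].

Our lower bound shows that paired volleys are the cheapest way to exploit this effect. It combines the classical bound $1/2$ on the lag-one correlation of a one-dependent sequence, a cubic rate-conservation argument of the kind used in queueing theory [15], and an extremal property of voltage loops.

### C. Biophysical relevance

The voltage in Eq. (9) is produced by volleys with period $\sqrt{3T/\Lambda}$. For $10^4$ inputs firing at 10 Hz, this period is 0.9 ms for $T=25$ ms and 2.7 ms for $T=250$ ms. Real synapses would smooth such volleys substantially. We therefore regard the construction as a limit on what spike-count statistics can establish, and do not propose it as a cortical mechanism.

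Eq. (6) makes this precise. For fixed $T$, it forces the variance to vanish in every strong-coupling limit with $\tau_{\rm s}\gg1/\sqrt K$. Conversely, Result 2 persists when $\gamma\tau_{\rm s}\to0$ (Appendix D). At the balanced scaling, this means $\tau_{\rm s}\ll1/\sqrt K$. The conclusion of [4] thus extends to all inputs obeying Eq. (2) when $\tau_{\rm s}$ is fixed, but not in the instantaneous limit where it was derived.

### D. Limitations of the approach

Outside the symmetric case, we do not know whether Eq. (7) is necessary for processes that leave $\mathcal R$. Fluctuations on vanishing timescales are bounded by Result 1 but are not covered by the exact maximum (9). Our individual inputs are only asymptotically Poisson. Finally, including a reset, and producing such inputs within a recurrent network, are not addressed here.

## Appendix A: Count variance below the resolution

**Lemma A.** *Let $M$ be a centered process with stationary increments, and let $\Gamma(t)=\mathbb V[M(t)-M(0)]$. Suppose that $\Gamma(t)=\nu|t|$ for $|t|\ge T$. If $t_1,\ldots,t_J$ lie in an interval of length $d>0$, then*

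$$
\frac1{J^2}\sum_{j,k}\Gamma(t_j-t_k)\le\frac{\nu(T+d)}2. \tag{A1}
$$

*In particular, taking $J=2$,*

$$
\Gamma(t)\le\nu(T+|t|)\quad\text{for all }t. \tag{A2}
$$

*Proof.* Put $P=T+d$ and $\Gamma_p=J^{-2}\sum_{j,k}\Gamma(pP+t_j-t_k)$. For integers $p\ne0$, every argument has the sign of $p$ and modulus at least $T$. Hence $\Gamma_p=\nu|p|P$.

The averaged increments

$$
D_p=J^{-1}\sum_j\big[M((p+1)P+t_j)-M(pP+t_j)\big]
$$

have covariances $\mathbb C[D_0,D_p]=(\Gamma_{p+1}+\Gamma_{p-1}-2\Gamma_p)/2$. These equal $\nu P-\Gamma_0$ for $p=0$, equal $\Gamma_0/2$ for $p=\pm1$, and vanish otherwise. Therefore

$$
0\le\mathbb V\Big[\sum_{p=1}^n(-1)^pD_p\Big]=n(\nu P-\Gamma_0)-(n-1)\Gamma_0 .
$$

Letting $n\to\infty$ gives $\Gamma_0\le\nu P/2$. ∎

By Eq. (2), the lemma applies to the centered version of any sum $\sum_kc_kN_k$, with $\nu=\sum_kc_k^2r_k$.

## Appendix B: Voltage representation and proof of Result 1

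Let $G_a(t)=Z_a([-t,0])$ and $G_{\rm L}(t)=t/\tau$. Starting from the origin, fill in the jumps of $(G_{\rm e},G_{\rm i},G_{\rm L})$ with straight segments. This gives a continuous curve $z(s)$ with nondecreasing coordinates, which we parametrize by $z_{\rm e}+z_{\rm i}+z_{\rm L}=s$.

The Marcus rule is the flow of Eq. (1) along these segments. Setting $\zeta=z_{\rm e}+v_{\rm L}z_{\rm L}$, variation of constants gives

$$
v(0)=\int_0^\infty e^{-s}\,d\zeta(s)=\int_0^\infty e^{-s}\zeta(s)\,ds. \tag{B1}
$$

Fix $s$, and let $\tilde G_a$ be the centered value of $G_a(s\tau_{\rm eff})$. The point $G(s\tau_{\rm eff})$ equals $z(s')$ with $s'=s+\tilde G_{\rm e}+\tilde G_{\rm i}$. At this point, $\zeta(s')=\bar vs+\tilde G_{\rm e}$.

As $\zeta$ is nondecreasing and 1-Lipschitz, $\zeta(s')-\zeta(s)=\mu(s'-s)$ for some $\mu\in[0,1]$. Thus

$$
\zeta(s)-\bar vs=(1-\mu)\tilde G_{\rm e}-\mu\tilde G_{\rm i}.
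$$

The square of this quantity is at most $\tilde G_{\rm e}^2+\tilde G_{\rm i}^2$. By Eq. (A2), its mean is at most $\sigma^2(T+s\tau_{\rm eff})$. Jensen's inequality in Eq. (B1) yields Eq. (5).

For $\tau_{\rm s}>0$, let $\tilde g_a$ be the centered density of $Z_a$. Eq. (1) becomes

$$
\dot v=-(v-\bar v)/\tau_{\rm eff}+(1-v)\tilde g_{\rm e}-v\tilde g_{\rm i}.
$$

Variation of constants and Jensen's inequality give $\mathbb E[(v-\bar v)^2]\le\tau_{\rm eff}^2\,\mathbb E[\tilde g_{\rm e}^2+\tilde g_{\rm i}^2]$. By Eq. (A2), the last expectation is at most $\sigma^2(T+\tau_{\rm s})/\tau_{\rm s}^2$. This proves Eq. (6).

## Appendix C: Construction of inputs with uncorrelated counts

If $B=0$, Eq. (7) forces $U=m$. Independent Poisson inputs then suffice, by Eq. (5) with $T=0$. We therefore assume $B>0$. Since $w\to0$, both $\gamma T$ and $\Lambda T$ diverge.

Fix a stationary process $X$ that is uniformly bounded and uniformly Lipschitz, with $\mathbb P[X(0)=0]=0$ and $\mathbb E[X^2]<B$. Fix $\eta\in(0,1/4)$ so small that $q=\sqrt{X^2+\eta^2}$ satisfies $\mathbb E[q^2]<B$. All sources of randomness introduced below are independent of $X$ and of one another. Braces denote fractional parts.

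**Random phases.** Cut time into blocks of length $T/2$ with a uniformly shifted grid. On each block, let a phase advance at a constant speed drawn uniformly from $[0,2/T]$. Take its value at time zero uniform on $[0,1)$.

Modulo one, this phase is stationary and uniform. Its values at two times at least $T$ apart are independent, because a complete block lies between them.

Let $\phi_0$ be one such phase. Applying $y\mapsto|2\{y\}-1|-1/2$ to four further copies gives processes $\theta_1,\theta_2,\theta_{\rm e},\theta_{\rm i}$. Each is $(4/T)$-Lipschitz and has uniform marginals on $[-1/2,1/2]$.

**Volleys.** Let $S$ be the continuous, 1-periodic function with mean zero that has slope $-1$ on $[1/K,1]$ and rises linearly on $[0,1/K]$. Then $\int_0^1S^2\le1/12$. Moreover, $S(y)\to1/2-\{y\}$ locally uniformly away from the integers. Define

$$
\phi_{\rm e}(t)=\phi_0(t)+\gamma\int_0^t\frac{ds}{q(s)},\qquad\phi_{\rm i}=\phi_{\rm e}+\eta\tanh X,\qquad Y_a=\frac q\gamma\,S(\phi_a).
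$$

Conditioning on $X$ shows that $Y_a$ is centered, that $\mathbb E[Y_a^2]\le\mathbb E[q^2]/(12\gamma^2)$, and that $\mathbb E[Y_a(s)Y_b(t)]=0$ for $|t-s|\ge T$. Since $\dot\phi_a=(1+o(1))\gamma/q$ and $S'\ge-1$, we also have $\dot Y_a\ge-1-o(1)$ uniformly.

**Delayed pairs.** Let $f$ equal $0$ on $(-\infty,0]$, $1/2$ on $[T/K,T-T/K]$, and $1$ on $[T,\infty)$, with linear interpolation in between. Then $T_f=\int f(1-f)$ satisfies $T_f/T\to1/4$. For a Poisson process $\Pi_a$ of rate $\eta^2\Lambda_a$, put

$$
C_a(t)=\eta^{-1}\sum_{p\in\Pi_a}\big[f(t-p)-f(-p)\big].
$$

This process is continuous and nondecreasing, with mean rate $\eta\Lambda_a$. By Campbell's formula, its increment over any interval $I$ has variance at most $\Lambda_a|I|$. For consecutive bins of lengths at least $T$, the same formula gives

$$
\mathbb C[C_a(I_j),C_a(I_k)]=\Lambda_a\big(|I_j|-2T_f\big)\mathbb 1_{\{j=k\}}+\Lambda_aT_f\,\mathbb 1_{\{|j-k|=1\}}. \tag{C1}
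$$

The volleys will be hidden in the variance deficit $2\Lambda_aT_f$.

**The remaining covariance.** Define the $2\times2$ matrix

$$
\Sigma_{ab}=\big(\Lambda_aT_f-\tfrac16\big)\delta_{ab}-(1-2\eta)^2\Lambda_a\Lambda_b\,\mathbb E[Y_aY_b].
$$

For any vector $(c_{\rm e},c_{\rm i})$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\Big[\Big(\sum_ac_a\Lambda_aY_a\Big)^2\Big]\le\Big(\sum_a\Lambda_ac_a^2\Big)\frac{\Lambda\,\mathbb E[q^2]}{12\gamma^2}=\Big(\sum_a\Lambda_ac_a^2\Big)\frac T4\,\frac{\mathbb E[q^2]}{3\Lambda Tw^2}.
$$

Because $\mathbb E[q^2]<B$, the matrix $\Sigma$ is positive definite for large $K$. Its norm is at most $\Lambda T/4$.

**Spike trains.** With $\xi_a$ uniform on $[0,1)$, set

$$
P_a=(1-2\eta)\Lambda_aY_a+\sqrt{12}\,\big[\Sigma^{1/2}(\theta_1,\theta_2)^{\top}\big]_a+\theta_a,
$$

$$
A_a(t)=\xi_a+(1-\eta)\Lambda_at+C_a(t)+P_a(t)-P_a(0).
$$

The $\theta$ terms have slopes $O(\sqrt{\Lambda/T}+1/T)=o(\Lambda)$. Hence $\dot A_a\ge(\eta-o(1))\Lambda_a>0$ for large $K$.

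Let the population spike train $N_a$ consist of the times at which $A_a$ is an integer. The uniform offsets $\xi_a$ make $(N_{\rm e},N_{\rm i})$ jointly stationary with $X$. Each train is simple because $A_a$ is continuous. The two trains almost surely share no point, because their offsets are independent.

**Verification of Eq. (2).** With $Q_a=P_a+1/2-\{A_a\}$, we have

$$
N_a((s,t])=(1-\eta)\Lambda_a(t-s)+C_a(t)-C_a(s)+Q_a(t)-Q_a(s).
$$

Given all the randomness other than $\xi_a$, the variable $\{A_a(s)\}$ is uniform. It therefore has variance $1/12$ and is uncorrelated with $C$, with $P$, and with the rounding term of the other population.

For $|t-s|\ge T$, the increment $A_a(t)-A_a(s)$ contains the independent uniform term $\theta_a(t)$, so it is uniform modulo one. It is also independent of $\{A_a(s)\}$. Thus $\{A_a(s)\}$ and $\{A_a(t)\}$ are independent. This is the standard device of dithering [16].

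It follows that $Q$ is uncorrelated with $C$, and that

$$
\mathbb C[Q_a(t),Q_b(t)]=\Lambda_aT_f\,\delta_{ab},\qquad\mathbb C[Q_a(s),Q_b(t)]=0\quad\text{for }|t-s|\ge T.
$$

The increments of $Q$ therefore cancel both $T_f$ terms in Eq. (C1), which leaves

$$
\mathbb C[N_a(I_j),N_b(I_k)]=\Lambda_a|I_j|\,\delta_{ab}\delta_{jk}.
$$

Finally, assign each spike of $N_a$ to one of the $K_a$ inputs, independently and uniformly. For inputs $k\in a$ and $l\in b$, and for bins $I,I'$ that are equal or disjoint, the law of total covariance gives

$$
\mathbb C[N_k(I),N_l(I')]=r_a|I|\,\delta_{kl}\delta_{II'}+\frac{\mathbb C[N_a(I),N_b(I')]-\Lambda_a|I|\,\delta_{ab}\delta_{II'}}{K_aK_b}. \tag{C2}
$$

This proves Eq. (2). For a bin of arbitrary width $t$, Eqs. (A2) and (C2) bound the correlation coefficients by $O((1+T/t)/K)$.

**Individual inputs.** The labeling makes the inputs exchangeable within each population. The estimates above give $A_a(t)/\Lambda_a\to t$ in probability, so $N_a/K_a$ converges to $r_a\,dt$.

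For a fixed finite set of inputs and continuous, compactly supported functions $g_k\ge0$, the joint Laplace functional is

$$
\mathbb E\Big[\exp\sum_a\int\ln\Big(1-\frac1{K_a}\sum_{k\in a}(1-e^{-g_k})\Big)\,dN_a\Big].
$$

It converges to $\exp\big(-\sum_kr_k\int(1-e^{-g_k})\,dt\big)$, which is the functional of independent Poisson processes. This is the classical thinning limit [17].

## Appendix D: Convergence of the voltage and proof of Result 2

Let $E_{\rm e},E_{\rm i},E_{\rm L}$ be auxiliary independent standard exponential variables. For fixed inputs, $\int e^{-s}dz_\alpha$ is the probability that $z_\alpha$ is the first coordinate to reach its level $E_\alpha$. With $t_\alpha=\inf\{t:G_\alpha(t)\ge E_\alpha\}$, Eq. (B1) gives

$$
\mathbb P_E[t_{\rm e}<\min(t_{\rm i},t_{\rm L})]\le v(0)\le1-\mathbb P_E[t_{\rm i}<\min(t_{\rm e},t_{\rm L})], \tag{D1}
$$

where $\mathbb P_E$ refers to the auxiliary variables only.

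**The limit $K\to\infty$.** Keep $X$, $\eta$, and $\phi_0(0)$ fixed. Abbreviate $q=q(0)$ and $\phi_a=\phi_a(0)$. Over the interval $[-s/\gamma,0]$, the contribution of $w_aC_a$ has mean $\eta m_as$ and variance at most $w_am_as\to0$. The contributions of the $\theta$ terms and of rounding vanish. Also, $\phi_a(-s/\gamma)\to\phi_a-s/q$. Hence, for every $s>0$ and in probability,

$$
G_a(s/\gamma)\to G_a^*(s)=m_a\Big[2\eta s+(1-2\eta)\,q\;\#\big\{j\ge0:\ q(j+\{\phi_a\})\le s\big\}\Big]. \tag{D2}
$$

Any subsequence has a further subsequence along which this holds almost surely for all rational $s$. The limits are strictly increasing. Therefore $\gamma t_a$ converges to the corresponding hitting time $t_a^*$ of $G_a^*$, while $\gamma t_{\rm L}\to\infty$.

Since $0<|\phi_{\rm i}-\phi_{\rm e}|<1$, the two limits have no common jump, and $\mathbb P_E[t_{\rm e}^*=t_{\rm i}^*]=0$. Eq. (D1) then shows that $v(0)\to\mathbb P_E[t_{\rm e}^*<t_{\rm i}^*]$ in probability.

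**The limit $\eta\to0$.** The probability that the first hit falls in the continuous part of Eq. (D2) tends to zero. The jumps form pairs whose sizes tend to $m|X(0)|$ and $(1-m)|X(0)|$.

If $X(0)=x>0$, the excitatory jump comes first in backward time. Then

$$
\mathbb P_E[t_{\rm e}^*<t_{\rm i}^*]\to(1-e^{-mx})\sum_{j\ge0}e^{-jx}=F(x).
$$

If $X(0)=-x<0$, the order is reversed and the limit is $e^{-(1-m)x}F(x)=F(-x)$. By bounded convergence,

$$
\lim_{\eta\to0}\lim_{K\to\infty}\mathbb E\big[(v(0)-F(X(0)))^2\big]=0. \tag{D3}
$$

**General targets.** Let $U$ satisfy Eq. (7), and take a measurable version. Clip $x(U)$ to $[-H,H]$, average the result over a sliding window of length $\delta$, and multiply by $1-\delta$. Then add a small constant, chosen so that the resulting process $X$ has no atom at zero and still has $\mathbb E[X^2]<B$.

This process meets the requirements of Appendix C. The clipped process is a continuous function of $U$, so it is mean-square continuous. Thus $F(X(0))\to U(0)$ in mean square as $\delta$ and the constant tend to zero, and then $H\to\infty$. Letting these parameters and $\eta$ vary slowly enough with $K$ proves Result 2.

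For $\tau_{\rm s}>0$, the backward cumulative conductance lies between $G_a(t)-G_a(\tau_{\rm s})$ and $G_a(t+\tau_{\rm s})$. Eq. (D2), and hence Result 2, is therefore unchanged if $\gamma\tau_{\rm s}\to0$.

## Appendix E: Extremal voltage loops

Let $\ell_a=w/w_a$, so that $m\ell_{\rm e}+(1-m)\ell_{\rm i}=1$. If a bin carries total weights $(W_{\rm e},W_{\rm i})$, its *size* $n=\ell_{\rm e}W_{\rm e}+\ell_{\rm i}W_{\rm i}$ is $w$ times its number of spikes. Put $c(y)=\ell_{\rm e}y+\ell_{\rm i}(1-y)$.

Fix $u\in(0,1)$ with $u\ne m$, and let $s_u$ be the sign of $u-m$. Consider the two-volley loop $u\to y\to u$, with $y<u$ if $s_u=1$ and $y>u$ otherwise. Its weights are

$$
W_{\rm i}=\Big|\ln\frac uy\Big|,\qquad W_{\rm e}=\Big|\ln\frac{1-y}{1-u}\Big|.
$$

Define $h_u(n)=s_u[uW_{\rm i}-(1-u)W_{\rm e}]$ as a function of the size $n\ge0$ of this loop. Since $|dn/dy|=c(y)/(y(1-y))$, we find

$$
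h_u'=\frac{|u-y|}{c(y)},\qquad h_u''=\frac{c(u)\,y(1-y)}{c(y)^3}. \tag{E1}
$$

Thus $h_u$ is increasing, strictly convex, and Lipschitz uniformly in $u$, with $h_u(0)=0$. For $x=|x(u)|$, Eq. (4) says that $(mx,(1-m)x)$ is such a loop. It has size $x$, so

$$
h_u(x)=|u-m|\,x. \tag{E2}
$$

**Lemma E.** *Suppose that the voltage passes from $u$ to $u'$ across a bin $I$ carrying an arbitrary spike pattern, with total weights $(W_{\rm e},W_{\rm i})$ and size $n$. Put $\delta=|u'-u|+|I|/\tau$. Then*

$$
s_u[uW_{\rm i}-(1-u)W_{\rm e}]\le h_u(n)+C\delta, \tag{E3}
$$

*where $C$ is uniform for $u$ in compact subsets of $(0,1)$.*

*Proof.* In Eq. (B1), the excitation within the bin contributes at most $\int e^{-z_{\rm e}}dz_{\rm e}=1-e^{-W_{\rm e}}$ to $u'$. The leak within the bin contributes at most $|I|/\tau$. The earlier history contributes at most $ue^{-W_{\rm e}-W_{\rm i}}$. Hence, for any $u\in[0,1]$,

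$$
e^{-W_{\rm e}}\big(1-ue^{-W_{\rm i}}\big)\le1-u+\delta. \tag{E4}
$$

Suppose that $u>m$. Set $y=ue^{-W_{\rm i}}$ and $W_{\rm e}'=W_{\rm e}+\delta/(1-u)$. Eq. (E4) gives $W_{\rm e}'\ge\ln((1-y)/(1-u))$. The loop through $y$ therefore has inhibitory weight $W_{\rm i}$ and excitatory weight at most $W_{\rm e}'$. Since $h_u$ increases,

$$
uW_{\rm i}-(1-u)W_{\rm e}'\le h_u(\ell_{\rm e}W_{\rm e}'+\ell_{\rm i}W_{\rm i}).
$$

The Lipschitz bound yields Eq. (E3). The case $u<m$ follows by exchanging excitation with inhibition and $v$ with $1-v$. ∎

## Appendix F: A cubic bound on loops

**Lemma F.** *Let $u\in\mathcal R\cap(0,1)$ with $u\ne m$, and let $x=|x(u)|$. Put $\beta_u=(xh_u'(x)-h_u(x))/(2x^3)>0$. Then*

$$
h_u(n)\le|u-m|\,n+\beta_u(n^3-x^2n)\qquad\text{for all }n\ge0. \tag{F1}
$$

*Proof in case 1.* By symmetry, take $u>1/2$. Put $z=\frac12\ln(u/(1-u))$. Then $x=4z$ and

$$
h_u(n)-(u-\tfrac12)n=\ln\cosh(n/2-z)-\ln\cosh z,\qquad\beta_u=\frac{\tanh z}{64z^2}.
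$$

Write $n=2z(1+p)$ with $p\ge-1$. The concavity of $t\mapsto\ln\cosh\sqrt t$, followed by the inequality $(p-1)^2(p+1)\ge0$, gives

$$
\ln\frac{\cosh zp}{\cosh z}\le z\tanh z\,\frac{p^2-1}2\le z\tanh z\,\frac{(p^2-1)(p+3)}8=\beta_u(n^3-x^2n).
$$

*Reduction in the other cases.* Let $D(n)$ be the right side of Eq. (F1) minus its left side. By Eq. (E2), $D(0)=D(x)=D'(x)=0$. Moreover, $D''/n=6\beta_u-h_u''/n$ is negative near zero and positive for large $n$.

It suffices to show that $D''$ changes sign only once, say at $n_0$. Indeed, $x\le n_0$ would then give $D(0)<0$ by strict concavity. So $x>n_0$, and $D\ge0$ on $[n_0,\infty)$ by convexity. Concavity then gives $D\ge0$ on $[0,n_0]$.

By Eq. (E1), $h_u''/n$ is strictly decreasing wherever

$$
\frac{s_u\,n\,\omega(y)}{c(y)}<1,\qquad\text{with}\quad\omega(y)=2y-1+\frac{3(\kappa-1)y(1-y)}{1+(\kappa-1)y},\quad\kappa=\frac{w_{\rm i}}{w_{\rm e}}. \tag{F2}
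$$

Let $W=W_{\rm e}+W_{\rm i}=\big|\ln\frac u{1-u}-\ln\frac y{1-y}\big|$. Then $n\le W\max(c(u),c(y))$.

*Cases 2 and 3 with $u<m$.* Here $y>u$ and $\kappa\ge1$, so $n\le Wc(y)$. With $L=\ln((1-u)/u)<2.76$, we have $-\omega(y)\le1-2y=\tanh((L-W)/2)$. The left side of Eq. (F2) is therefore at most

$$
W(L-W)_+/2\le2.76^2/8<1.
$$

For $\kappa=1$, the mirror argument covers $m<u<0.94$. This settles case 2.

*Case 3 with $m<u<1/2$.* We may assume $\omega(y)>0$. The left side of Eq. (F2) is at most $W\,\omega(y)\,c(u)/c(y)$. At fixed $y<u$, the three factors $W$, $\omega(y)$, and $c(u)/c(y)$ are nondecreasing in $u$ and $\kappa$. Setting $u=1/2$ and $\kappa=4$ gives the upper bound

$$
\bar\omega(y)\ln\frac{1-y}y,\qquad\bar\omega(y)=\frac{5(8y-1-3y^2)}{2(1+3y)^2}.
$$

The function $\bar\omega$ is negative for $y\le1/8$, increases up to $y=7/15$, and then decreases. On $[1/8,1/5]$, $[1/5,1/4]$, and $[1/4,1/2]$, the bound is thus at most

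$$
\tfrac{15}{32}\ln7<0.92,\qquad\tfrac{65}{98}\ln4<0.92,\qquad\tfrac{65}{72}\ln3<0.993,
$$

respectively.

*Case 4.* Both $\omega/c$ and $h_u''$ are bounded uniformly in $u$ and $y$. Hence there are constants $n_1>0$ and $C$, independent of $u$, such that $h_u''/n$ is strictly decreasing on $(0,n_1]$ and at most $C$ on $[n_1,\infty)$.

As $u\to m$, we have $x\to0$ and $\beta_u=(2x^3)^{-1}\int_0^xs\,h_u''(s)\,ds\to\infty$. Once $6\beta_u>C$, the function $D''$ changes sign only once. ∎

## Appendix G: Proof of Result 3

We may assume $B<\infty$. Consider any inputs that attain $U$. Fix $\epsilon>0$ and use the bins $I_j=(j\epsilon/\gamma,(j+1)\epsilon/\gamma]$, with sizes $n_j$. Below, $u=v(0)$, and the quantities $W_a$, $n$, and $\delta$ refer to $I_0$.

**Step 1: The voltage is asymptotically uncorrelated with the bin weights.** The functions $t\mapsto\mathbb E[v(0)v(t)]$ are continuous and positive definite, and they converge pointwise to a continuous limit. By Lévy's continuity theorem, the convergence is locally uniform. Hence $v(j\epsilon/\gamma)-v(0)\to0$ in mean square for every fixed $j$. In particular, $\mathbb E[\delta]\to0$.

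Let $\tilde Z_a$ be the centered version of $Z_a$. Since $B<\infty$, Eq. (A2) gives

$$
\limsup_K\mathbb E\big[\tilde Z_a((0,J\epsilon/\gamma])^2\big]\le C,
$$

with $C$ independent of $J\ge1$. For continuous $g$ on $[0,1]$, stationarity and the Cauchy–Schwarz inequality then yield

$$
\mathbb E[g(u)\tilde Z_a(I_0)]=\frac1J\sum_{j=0}^{J-1}\mathbb E\big[g(v(j\epsilon/\gamma))\tilde Z_a(I_j)\big]=\frac1J\,\mathbb E\big[g(u)\tilde Z_a((0,J\epsilon/\gamma])\big]+o(1).
$$

Letting $K\to\infty$ and then $J\to\infty$, we obtain

$$
\mathbb E[g(u)W_a]\to m_a\epsilon\,\mathbb E[g(U(0))]. \tag{G1}
$$

**Step 2: Asynchrony bounds a truncated third moment of the bin size.** Let $\psi$ be the odd function with $\psi'(y)=12\min(y^2,H^2)$, and put $\chi(n)=2\psi(n/2)$. Then $\chi(n)=n^3$ for $n\le2H$, and $\chi(n)\ge4H^2n$ for $n\ge2H$. As $\psi'$ is even and nondecreasing in $|y|$, we have $\psi(y+n)-\psi(y)\ge\chi(n)$ for all $y$.

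Define $y_{j+1}=y_j+n_j-\epsilon$. Choose the random initial value $y_0$ so that $\sum_{j=1}^J(y_j+\epsilon/2)=0$. Summing the inequalities $\chi(n_j)\le\psi(y_{j+1}+\epsilon)-\psi(y_j)$ gives

$$
\sum_{j=0}^{J-1}\chi(n_j)\le\sum_{j=1}^J\big[\psi(y_j+\epsilon)-\psi(y_j)\big]+\psi(y_J)-\psi(y_0).
$$

Each bracket is at most $12\epsilon(y_j+\epsilon/2)^2+\epsilon^3$. By the choice of $y_0$,

$$
\sum_{j=0}^{J-1}\chi(n_j)\le\frac{6\epsilon}J\sum_{j,k=1}^J(y_j-y_k)^2+J\epsilon^3+12H^2|y_J-y_0|.
$$

The differences $y_j-y_k$ are centered increments of $w\sum_lN_l$. Lemma A, with $\nu=\Lambda w^2$ and $d=J\epsilon/\gamma$, therefore gives

$$
\mathbb E[\chi(n)]\le3\epsilon\,\Lambda w^2(T+d)+\epsilon^3+\frac{12H^2}J\sqrt{\Lambda w^2(T+d)}.
$$

Here $\Lambda w^2d=J\epsilon w\to0$. Letting $K\to\infty$ and then $J\to\infty$, we find that for every $H$,

$$
\limsup_K\mathbb E[\chi(n)]\le\epsilon B+\epsilon^3. \tag{G2}
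$$

**Step 3: Holding the voltage away from $m$ requires a large third moment.** Let $g$ be continuous, with $0\le g\le1$ and compact support in $(\mathcal R\cap(0,1))\setminus\{m\}$. On this support, $x(u)$ and $\beta_u$ are continuous, and $\beta_u$ is bounded below.

Since $h_u(n)\le n/\min_a\ell_a$, Eq. (F1) remains true on this support with $\chi(n)$ in place of $n^3$, provided that $H$ is large enough. Combining it with Eq. (E3) gives the pathwise inequality

$$
g(u)\,x(u)^2\,n\le\chi(n)+\frac{g(u)}{\beta_u}\Big(|u-m|\,n-s_u[uW_{\rm i}-(1-u)W_{\rm e}]+C\delta\Big).
$$

Take expectations and let $K\to\infty$. In the terms that are linear in the weights, Eq. (G1) lets us replace $(W_{\rm e},W_{\rm i},n)$ by $\epsilon(m,1-m,1)$. The first two terms in the parenthesis then cancel, and the last one vanishes. Eq. (G2) leaves

$$
\mathbb E\big[g(U(0))\,x(U(0))^2\big]\le B+\epsilon^2.
$$

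Now let $\epsilon\to0$, and let $g$ increase to one on $(\mathcal R\cap(0,1))\setminus\{m\}$. Since $x(m)=0$, this proves Eq. (8) with $\mathcal R\cap(0,1)$ in place of $\mathcal R$.

**Step 4: The reversal potentials carry no mass.** Take $\epsilon=1$. Since $1-e^{-W_{\rm i}}\ge W_{\rm i}e^{-W_{\rm i}}$, Eq. (E4) implies that for every $H>0$,

$$
W_{\rm i}\le e^H(1-u+\delta)+(W_{\rm e}+W_{\rm i})^2/H.
$$

Multiply by $u^p$, take expectations, and use Step 1. This gives

$$
(1-m)\,\mathbb E[U(0)^p]\le e^H\,\mathbb E\big[U(0)^p(1-U(0))\big]+C/H.
$$

Letting $p\to\infty$ and then $H\to\infty$ shows that $\mathbb P[U(0)=1]=0$. Exchanging excitation and inhibition gives $\mathbb P[U(0)=0]=0$. This completes the proof of Result 3. ∎
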